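# A Short Analysis of Adaptive Sample Size Methods for Nonconvex Empirical Risk Minimization via Connectedness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mokhtari, Ozdaglar and Jadbabaie bounded the cost of tracking a local minimum of a nonconvex empirical risk while the training set is repeatedly doubled. We give a simpler proof of their main result, which covers gradient descent, accelerated gradient descent and Newton's method, with the same sample sizes, parameters and constants. The proof uses one set: the connected component of the small-gradient region that contains the warm start. The Hessian is positive definite on this set by continuity, and the mean value formula shows that gradient and Newton steps stay in it. For gradient descent, this removes the Lipschitz constant of the Hessian from the stepsize and the complexity bound. For the accelerated method, it also supplies a localization step that the original proof omits.

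## 1 Introduction

An adaptive sample size method solves an empirical risk minimization (ERM) problem on a small sample, doubles the sample, and restarts from the previous solution. Such methods were developed for convex losses in [Daneshmand et al., 2016, Mokhtari et al., 2016, Mokhtari and Ribeiro, 2017]. Mokhtari et al. [2019] extended them to nonconvex losses with a strongly Morse population risk, using the uniform convergence theorem of Mei et al. [2018]. Their result is that the number of iterations per doubling is bounded independently of the sample size.

The difficulty is to keep the iterates where the Hessian is positive definite. The original proof transfers the Morse property to each empirical risk and compares the Hessians of consecutive risks. It then shortens the gradient step so that a Taylor remainder can be absorbed. We know of no other proof of the result. The closest later work treats equality constraints [Curtis et al., 2025, 2026]. The second of these papers bounds the drift of the smallest eigenvalue by the path length times the Hessian's Lipschitz constant $L$. This requires an initial gradient of order $\beta^2/L$, where $\beta$ is the curvature, and the first-order theorems below make no such assumption. Other analyses of acceleration near a local minimum, under different hypotheses, include [Carmon et al., 2018, Gupta and Wojtowytsch, 2024, Feng and Yuan, 2026].

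Our proof does not estimate how the smallest eigenvalue moves. Where the gradient is small, the Morse condition keeps that eigenvalue away from zero, so it cannot change sign on a connected set. It therefore suffices to check that the gradient stays small along each step. For gradient and Newton steps, this follows from a single exact identity.

The tools are classical. Components of the small-gradient region appear in the landscape analysis of Mei et al. [2018], and averaging the Hessian along a step is standard [Polyak, 1987]. Our warm start bound is the doubling case of a computation in [Mokhtari et al., 2019]. For the accelerated method we use three further ideas:

- a local-to-global convexity argument in the manner of Tietze [1928] and Nakajima [1928] (see also [Weber and Reissig, 2013]);
- a variant of the mechanical energy used by Jin et al. [2018];
- the potential of Nesterov [2004], arranged as in [Chambolle and Pock, 2016].

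We prove each of these in the form we need. The only quoted result is the uniform convergence theorem, which defines the constant in the statements and does not concern algorithms.

**Outline.** Section 2 gives the assumptions and Section 3 the scheme. Section 4 states the results, Section 5 compares the two proofs, and Section 6 concludes. All proofs are in Section 7.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $[x,y]$ for a segment, and $B$ for the closed ball of radius $r$ about the origin of $\mathbb R^p$. Logarithms are natural unless a base is shown.

## 2 Preliminaries

Let $z_1,\dots,z_N$ be independent copies of $Z$, and let the loss $\ell(w,z)$ be twice differentiable in $w\in\mathbb R^p$. The population and empirical risks are

$$R(w)=\mathbb E\,\ell(w,Z),\qquad R_n(w)=\frac1n\sum_{i=1}^n\ell(w,z_i).\tag{1}$$

**Assumption 1.** For $w\in B$ and $y\in\mathbb R^p$, we have $\mathbb E\exp\langle y,\nabla\ell(w,Z)-\nabla R(w)\rangle\le\exp(\tau^2\|y\|^2/2)$.

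**Assumption 2.** For $w\in B$ and $\|y\|\le1$, we have $\mathbb E\exp\big(\tau^{-2}|\langle y,(\nabla^2\ell(w,Z)-\nabla^2R(w))y\rangle|\big)\le2$.

**Assumption 3.** In the variable $w$, $\nabla\ell$ is $M$-Lipschitz and $\nabla^2\ell$ is $L$-Lipschitz, where $M=\tau^2p^q$ and $L=\tau^3p^q$ for a constant $q$.

**Theorem 1** (Mei et al. [2018], in the joint form used by Mokhtari et al. [2019]). *There is a universal constant $C_0$ with the following property. Let Assumptions 1–3 hold, and put*

$$C=C_0\max\{q,\log(r\tau/\delta),1\},\qquad \epsilon_n=\tau\sqrt{Cp\log n/n}.\tag{2}$$

*If $n\ge Cp\log p$, then with probability at least $1-\delta$, for all $w\in B$,*

$$\|\nabla R_n(w)-\nabla R(w)\|\le\epsilon_n,\qquad\|\nabla^2R_n(w)-\nabla^2R(w)\|<\tau\epsilon_n.\tag{3}$$

We write the last inequality as strict, which is valid for every admissible $C_0$ except possibly the least one. This serves only to give $\succ$ rather than $\succeq$ in the conclusions.

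**Assumption 4.** The risk $R$ is $(\alpha,\beta)$-strongly Morse on $B$. That is, $\|\nabla R\|>\alpha$ on the boundary of $B$, and at each point of $B$ with $\|\nabla R\|\le\alpha$, no eigenvalue of $\nabla^2R$ lies in $(-\beta,\beta)$.

This is the definition of Mei et al. [2018]. Mokhtari et al. [2019] adopt it without repeating the boundary clause, and they apply (3) at the iterates without comment. We use the clause only to show that the iterates lie in $B$. If (3) and the eigenvalue condition are instead assumed everywhere, our proofs apply with $B=\mathbb R^p$. As in their paper we take $\beta\le M$, since otherwise no point of $B$ has $\|\nabla R\|\le\alpha$.

## 3 The Adaptive Sample Size Scheme

Say that $w$ *solves level $n$* if

$$w\in B,\qquad\|\nabla R_n(w)\|\le\epsilon_n,\qquad\nabla^2R_n(w)\succ0.$$

As in the original complexity counts, we take $N=2^Jm_0$ with $m_0\ge2$ and $J\ge1$, and one update on $R_n$ costs $n$ gradient evaluations.

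**Algorithm 1** [Mokhtari et al., 2019]

1. **Input:** a point $w_{m_0}$ that solves level $m_0$.
2. **For** $m=m_0,2m_0,\dots,N/2$:
   - Set $n=2m$ and $x_0=w_m$.
   - Apply the chosen method to $R_n$, producing $x_1,x_2,\dots$, until $\|\nabla R_n(x_k)\|\le\epsilon_n$.
   - Set $w_n=x_k$.
3. **Output:** $w_N$.

## 4 Main Result

Throughout, Assumptions 1–4 hold, $w_{m_0}$ solves level $m_0$, and

$$m_0\ge Cp\log p,\qquad\frac{m_0}{\log m_0}\ge\max\Big\{\frac{9Cp\tau^2}{\alpha^2},\frac{4Cp\tau^4}{\beta^2}\Big\}.\tag{4}$$

Put $\alpha_n=\alpha-\epsilon_n$ and $\beta_n=\beta-\tau\epsilon_n$. The second condition in (4) says that $3\epsilon_{m_0}\le\alpha$ and $2\tau\epsilon_{m_0}\le\beta$. Since $\log m\le\log 2m\le2\log m$, every stage $n=2m$ satisfies

$$\epsilon_n\le\epsilon_m\le\sqrt2\,\epsilon_n,\qquad2\epsilon_m\le\alpha_n,\qquad\beta_n\ge\beta/2.\tag{5}$$

Let $\mathcal E$ be the event that (3) holds for the $J+1$ nested samples and for the $J$ blocks added by the doublings, each with its own sample size. By a union bound, $\mathbb P(\mathcal E)\ge1-(2J+1)\delta$. The rest of the argument is deterministic and takes place on $\mathcal E$.

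**Proposition 1.** *If $w_m$ solves level $m$ and $n=2m$, then $\|\nabla R_n(w_m)\|\le2\epsilon_m$. Let $U$ be the connected component of $\{w:\|\nabla R_n(w)\|\le\alpha_n\}$ that contains $w_m$. Then $U\subset B$, and*

$$\beta_nI\prec\nabla^2R_n\preceq MI\quad\text{on }U.\tag{6}$$

**Proposition 2.** *Let $x\in U$, $0<\eta\le2/(\beta_n+M)$ and $x^+=x-\eta\nabla R_n(x)$. Then $[x,x^+]\subset U$, and*

$$\|\nabla R_n(x^+)\|\le(1-\eta\beta_n)\|\nabla R_n(x)\|.$$

By Proposition 1, any point of $U$ with $\|\nabla R_n\|\le\epsilon_n$ solves level $n$. So it suffices to show that a method stays in $U$ and reaches this tolerance within $s$ steps. Induction over the stages then gives

$$\|\nabla R_N(w_N)\|\le\epsilon_N,\qquad\nabla^2R_N(w_N)\succ\beta_NI,\tag{7}$$

using at most $s(2m_0+4m_0+\dots+N)\le2Ns$ gradient evaluations. The next three theorems are numbered as in [Mokhtari et al., 2019].

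### 4.1 Gradient descent algorithm

The update is $x_{k+1}=x_k-\eta_n\nabla R_n(x_k)$.

**Theorem 2.** *Let $\eta_n=\min\{\beta_n/(\alpha_nL),\,2/(\beta_n+M)\}$. On $\mathcal E$, Algorithm 1 reaches (7) within $2NG$ gradient evaluations, where*

$$G=\max\{8\alpha L/\beta^2,\ 1+2M/\beta\}.$$

*With $\eta_n=2/(\beta_n+M)$, the same holds with $G=1+2M/\beta$.*

The original theorem uses the first stepsize and has the larger bound $2NG\log4$.

### 4.2 Accelerated gradient descent algorithm

With $x_{-1}=x_0$, the update is

$$y_k=x_k+\xi_n(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\frac1M\nabla R_n(y_k),\qquad\xi_n=\frac{\sqrt M-\sqrt{\beta_n}}{\sqrt M+\sqrt{\beta_n}}.$$

**Theorem 3.** *Suppose also that $m_0/\log m_0\ge(1+4\sqrt{M/\beta})^2Cp\tau^2/\alpha^2$. On $\mathcal E$, Algorithm 1 reaches (7) within*

$$2N\sqrt{2M/\beta}\,\log(16M/\beta)$$

*gradient evaluations.*

### 4.3 Newton's method

The update is the single step $w_n=w_m-\nabla^2R_n(w_m)^{-1}\nabla R_n(w_m)$.

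**Theorem 4.** *Suppose also that $m_0/\log m_0\ge16CpL^2\tau^2/\beta^4$. On $\mathcal E$, one Newton step per stage reaches (7). The total cost is at most $2N$ gradients, $2N$ Hessians and $\log_2(N/m_0)$ matrix inversions.*

The original theorem requires the larger threshold $4Cp(\tau^2+2L\tau)^2/\beta^4$.

**Remark 1.** For an overall failure probability $\delta'$, take $\delta=\delta'/(2J+1)$ in (2).

**Remark 2.** Each proof gives an explicit number of steps at which the tolerance is met. One may run exactly that many steps and omit the stopping test.

## 5 Proof Comparison

Table 1 compares the two arguments. Equation numbers marked M refer to the review version of [Mokhtari et al., 2019], whose proofs occupy (M27)–(M103).

| Task | Original proof | This proof |
|---|---|---|
| Positive curvature | Morse property of $R_m$ and $R_n$, and a comparison of their Hessians | One continuous function keeps its sign on $U$ |
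| Gradient descent | Taylor remainder absorbed by a shortened step | Mean value formula, with no use of $L$ |
| Acceleration | Quoted theorem for globally strongly convex functions | Direct proof on a convex subset of $U$ |
| Newton's method | Entry into a region of quadratic convergence | The same mean value formula |

*Table 1: The ingredients of the two proofs.*

Much of Sections 7.4 and 7.5 deals with points that the original argument leaves open.

First, (M74) assumes global strong convexity. It is then used to show that the iterates stay where strong convexity holds, although that region is not shown to be convex or to contain the extrapolated points. Lemma 1 and the confinement step below supply this.

Second, two constants do not follow from the printed derivation. Substituting $\beta_n\ge\beta/2$ in (M82) gives $\log(32M/\beta)$ rather than $\log(16M/\beta)$. The second inequality in (M89) holds only when $\beta\le1+\tau\epsilon_m/2$. The closing paragraphs of Sections 7.4 and 7.5 show that the stated theorems are nevertheless correct.

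## 6 Conclusions

The guarantees for nonconvex adaptive sample size methods follow from the fact that each stage stays in one connected component of the small-gradient region. Given uniform convergence, the analysis of the two first-order methods needs only a bounded, continuous Hessian. A Lipschitz bound on the Hessian is needed only for Newton's method.

## 7 Supplementary Material

Fix a stage $n=2m$, and write $f=R_n$ and $\mu=\beta_n$. By the definition of a component, $U$ is closed, and it contains every segment that starts in $U$ and on which $\|\nabla f\|\le\alpha_n$. We use the mean value formula

$$\nabla f(x+td)=\nabla f(x)+tH_td,\qquad H_t=\int_0^1\nabla^2f(x+std)\,ds.\tag{8}$$

### 7.1 Proof of Proposition 1

Let $R'$ be the empirical risk of the $m$ new samples. Then $f-R_m=\frac12(R'-R)-\frac12(R_m-R)$. By (3) and (5), $\|\nabla f(w_m)\|\le2\epsilon_m\le\alpha_n$.

On $U\cap B$ we have $\|\nabla R\|\le\alpha_n+\epsilon_n=\alpha$. So the connected set $U$ misses the boundary of $B$, and hence lies in $B$. On $U$, the continuous function $\lambda_{\min}(\nabla^2R)$ avoids $(-\beta,\beta)$. At $w_m$ it exceeds $-\tau\epsilon_m>-\beta$, because $\nabla^2R_m(w_m)\succ0$. It is therefore at least $\beta$ on all of $U$. Now (3) and Assumption 3 give (6). ∎

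### 7.2 Proof of Proposition 2

With $d=-\eta\nabla f(x)$, formula (8) reads $\nabla f(x+td)=(I-t\eta H_t)\nabla f(x)$. Let $t_0$ be the largest number in $[0,1]$ such that $\nabla^2f\succeq0$ on $[x,x+t_0d]$. For $t\le t_0$ we have $\|I-t\eta H_t\|\le1$, since $\eta\le2/M$. So this segment lies in $U$. By (6), the Hessian is positive definite at its endpoint, which forces $t_0=1$. Hence $\mu I\preceq H_1\preceq MI$, and $\|I-\eta H_1\|\le1-\eta\mu$. ∎

### 7.3 Proof of Theorem 2

By Propositions 1 and 2 and (5), the iterates stay in $U$ and satisfy $\|\nabla f(x_k)\|\le e^{-k\eta_n\mu}\sqrt8\,\epsilon_n$. For either stepsize and its corresponding $G$, the bound $\mu\ge\beta/2$ gives $1/(\eta_n\mu)\le G/2$. Since $G\ge3$, it suffices to take $\lceil\frac G2\log\sqrt8\rceil\le0.52\,G+1\le G$ steps. ∎

### 7.4 Proof of Theorem 3

Put $\kappa=M/\mu$, $\Lambda=\alpha_n^2/(2M)$ and $Tx=x-\nabla f(x)/M$.

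**Lemma 1.** *There is a critical point $w^*\in U$ of $f$ such that*

$$\frac{\|\nabla f(x)\|^2}{2M}\le f(x)-f(w^*)\le\frac{\|\nabla f(x)\|^2}{2\mu}\qquad(x\in U).\tag{9}$$

*The set $K=\{x\in U:f(x)-f(w^*)<\Lambda\}$ is convex, satisfies $T(K)\subset K$, and is a connected component of $\{f-f(w^*)<\Lambda\}$.*

*Proof.* By Proposition 2, $T$ maps $U$ to itself and multiplies gradient norms by at most $1-1/\kappa$. So $T^k$ converges uniformly on $U$ to a continuous map whose values are critical points in $U$. These are isolated by (6), and $U$ is connected, so the limit is a constant $w^*$. Taylor's theorem on $[x,Tx]\subset U$ gives

$$\frac{\|\nabla f(x)\|^2}{2M}\le f(x)-f(Tx)\le\Big(2-\frac1\kappa\Big)\frac{\|\nabla f(x)\|^2}{2M}.$$

Summing along the orbit of $x$ gives (9), because $\sum_{k\ge0}(1-1/\kappa)^{2k}=\kappa/(2-1/\kappa)$. The left inequality also gives $T(K)\subset K$.

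By (9), $\|\nabla f\|<\alpha_n$ on $K$, so $K$ is open. It is also relatively closed in $\{f-f(w^*)<\Lambda\}$, because $U$ is closed. A segment in $U$ with endpoints in $K$ lies in $K$, since $f$ is convex along it. Thus the polygon $x,Tx,T^2x,\dots$ joins any $x\in K$, within $K$, to a small ball about $w^*$. So $K$ is connected, and hence is a component.

Finally, fix $x\in K$. The set $\{y\in K:[x,y]\subset K\}$ is open and contains $x$. It equals $\{y\in K:[x,y]\subset U\}$, which is closed in $K$. It is therefore all of $K$. ∎

Translate so that $w^*=0$ and $f(0)=0$. The extra hypothesis of the theorem gives $\alpha_n\ge4\sqrt{M/\beta}\,\epsilon_m$. By (9), $f(x_0)\le4\epsilon_m^2/\beta<\Lambda$, so $x_0\in K$.

Set $F_0=f(x_0)$ and $F_{k+1}=f(y_k)-\|\nabla f(y_k)\|^2/(2M)$. Completing the square in the two Taylor bounds at $y_k$ gives

$$f(u)\ \le\ F_{k+1}+\frac M2\|u-x_{k+1}\|^2\ \le\ f(u)+\frac{M-\mu}2\|u-y_k\|^2.\tag{10}$$

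The left inequality holds for all $u$, and the right one holds when $u,y_k\in K$. In particular, $f(x_k)\le F_k$ for all $k$. The rest of the proof consists of substitutions in (10).

*Confinement.* We claim that $x_k,y_k\in K$ and

$$F_k+\tfrac M2\|x_k-x_{k-1}\|^2\le f(x_0).\tag{11}$$

This holds for $k=0$. If it holds for $k$, then $x_{k+1}=Ty_k\in K$. Since $0\le\xi_n\le1$, the right inequality in (10) at $u=x_k$ gives (11) for $k+1$. The left inequality then gives $f\le f(x_0)<\Lambda$ on $[x_{k+1},y_{k+1}]$. Hence $y_{k+1}\in K$.

*Rate.* Let $\gamma=\kappa^{-1/2}$ and $v_k=x_k-(1-\gamma)x_{k-1}$, and take $u=(1-\gamma)x_k\in K$. Then $x_{k+1}-u=v_{k+1}$. Since $\xi_n=(1-\gamma)/(1+\gamma)$, we also have $y_k-u=\frac1{1+\gamma}v_k+\frac\gamma{1+\gamma}(\gamma x_k)$. Strong convexity of $f$ on $K$ and convexity of $\|\cdot\|^2$ give

$$f(u)\le(1-\gamma)\Big(F_k-\frac{\gamma\mu}2\|x_k\|^2\Big),\qquad\frac{M-\mu}2\|u-y_k\|^2\le(1-\gamma)\Big(\frac M2\|v_k\|^2+\frac{\gamma\mu}2\|x_k\|^2\Big).$$

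Adding these in (10) shows that $E_k=F_k+\frac M2\|v_k\|^2$ satisfies $E_{k+1}\le(1-\gamma)E_k$. By strong convexity, (9) and (5),

$$E_0=f(x_0)+\tfrac\mu2\|x_0\|^2\le2f(x_0)\le8\epsilon_n^2/\mu.$$

Take $k=\lceil(\sqrt\kappa-\frac12)\log(8\kappa)\rceil$. Since $-\log(1-\gamma)\ge\gamma/(1-\gamma/2)$, we get $(1-\gamma)^k\le1/(8\kappa)$, and so $F_k\le\epsilon_n^2/M$. Since $\log(8\kappa)>2$ and $\kappa\le2M/\beta$,

$$k\le\sqrt\kappa\log(8\kappa)\le\sqrt{2M/\beta}\,\log(16M/\beta).$$

*Final gradient.* Let $h=\nabla f(x_k)$ for this $k$. By (9), $\|h\|\le\sqrt2\,\epsilon_n$, and it remains to remove the factor $\sqrt2$. On $[x_k,x_k+h/M]$ the gradient norm is at most $2\|h\|\le4\epsilon_m\le\alpha_n$. So this segment lies in $U$, and $f$ is convex along it. By (10), convexity and (9),

$$F_k+\frac{\|h\|^2}{2M}\ge f(x_k+h/M)\ge f(x_k)+\frac{\|h\|^2}M\ge\frac{3\|h\|^2}{2M}.$$

Therefore $\|h\|^2\le MF_k\le\epsilon_n^2$. ∎

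### 7.5 Proof of Theorem 4

The extra hypothesis gives $4L\epsilon_m\le\beta^2$. Let $x=w_m$, $g=\nabla f(x)$ and $d=-\nabla^2f(x)^{-1}g$, so that $\|d\|\le\|g\|/\mu\le2\epsilon_m/\mu$. For $t\in[0,1]$, formula (8) and Assumption 3 give

$$\nabla f(x+td)=(1-t)g+t(H_t-H_0)d,\qquad\|H_t-H_0\|\le\frac{L\|d\|}2\le\frac{\beta^2}{4\mu}\le\mu.$$

So $\|\nabla f\|\le\|g\|$ along the step, and $[w_m,w_n]\subset U$. By (6), we then also have $\|H_1-H_0\|\le M-\mu$. Hence

$$\|\nabla f(w_n)\|\le2\epsilon_m\min\Big\{\frac{\beta^2}{4\mu^2},\ \frac M\mu-1\Big\}.\tag{12}$$

It remains to check that the minimum is at most $\theta=\epsilon_n/(2\epsilon_m)$, which lies in $[0.353,0.5]$ by (5). Put $b=\beta/M\le1$ and $c=1-4\theta/9$. Since $L=\tau M$, we have $\tau\epsilon_n=2\theta L\epsilon_m/M\le\beta\theta b/2$. Thus

$$\mu\ge\beta(1-\theta b/2)=Mb(1-\theta b/2).$$

- If $b\le8/9$, then $\mu\ge c\beta$, and the first term of the minimum is at most $1/(4c^2)$.
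- If $b\ge8/9$, then $\mu\ge\frac89cM$, because $b(1-\theta b/2)$ increases on $[0,1]$. The second term is then at most $9/(8c)-1$.

So it suffices that $4\theta c^2\ge1$ and $(1+\theta)c\ge9/8$. Both left sides increase with $\theta$ on $[0,0.5]$. At $\theta=0.353$ we have $c>0.843$, and they exceed $1.003$ and $1.14$, respectively. Therefore $\|\nabla f(w_n)\|\le\epsilon_n$.

Each of the $J=\log_2(N/m_0)$ stages uses $n$ gradients, $n$ Hessians and one inversion, which gives the stated cost. ∎
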